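\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\an}[1]{\langle #1\rangle}
\newcommand{\At}{\mathcal{A}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\On}{\mathcal{O}}
\newcommand{\Pg}{\mathcal{P}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\smod}{\mathsf{mod}}
\newcommand{\naf}{{\sim}}
\newcommand{\up}{{\uparrow}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\est}{\mathsf{est}}
\newcommand{\ev}{\mathsf{ev}}

\title{Splitting Hybrid Knowledge Bases across Ontology Axioms\\
and Updating Them without Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

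\begin{document}
\maketitle

\begin{abstract}
Hybrid MKNF knowledge bases combine an ontology with nonmonotonic rules.
Slota, Leite and Swift proved a splitting theorem for them in which no
ontology axiom may connect two layers. They used it to define updates in the
case where every layer reduces to a pure ontology or a pure program.

We go beyond both restrictions. First, we prove a splitting theorem in which
axioms may connect layers and default negation may refer to any layer. It
requires that positive body literals do not refer to higher layers, and that
the ontology never needs a higher layer to entail an atom of a lower one. The
latter condition is necessary if the theorem is to hold for all such programs.

Second, we define an update semantics for all finite sequences of hybrid
knowledge bases with first-order ontologies and ground nondisjunctive rules,
with no layering assumption. It extends the MKNF semantics, Winslett's
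operator, the refined dynamic stable model semantics, and the two earlier
hybrid update semantics built from them. When the ontologies fall into
independent parts and the rules respect an ordering of these parts, it
satisfies a splitting theorem whose layers may mix axioms and rules freely.
\end{abstract}

\section{Introduction}

Ontologies describe a domain under the open world assumption, while
nonmonotonic rules express defaults and exceptions. Hybrid MKNF knowledge
bases \cite{MR10}, based on the logic of \cite{Lif91}, give a joint semantics
to the two and let each use the conclusions of the other. This mutual
dependence makes such a knowledge base hard to divide into parts and hard to
update.

The two components are traditionally updated in different ways. Winslett's
operator \cite{Win90} changes each model of an ontology as little as possible.
Rule update semantics \cite{ALPPP00,ABBL05} keep each rule until a newer
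applicable rule contradicts it. Two combinations of these approaches are
known. Slota and Leite \cite{SL10} let the ontology and the rules interact
freely, but keep the rules fixed. Slota, Leite and Swift \cite{SLS11} let both
change, but restrict their interaction. They extend the splitting theorem of
\cite{LT94} to hybrid knowledge bases, requiring each axiom to stay within one
layer. They then define updates for \emph{updatable} knowledge bases, whose
layers reduce to pure ontologies or pure programs. Both approaches are
developed further in \cite{SLS15}, with the component operators as parameters,
still for restricted classes. The lack of a universal hybrid update semantics
is recorded again in \cite{SL17}, and we know of no later solution. Very small
knowledge bases already fall outside both classes.

\begin{example}[Shipments Sharing a Container]\label{ex:cargo}
Suspect shipments are held at customs, as expressed by the TBox
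$\mathcal T=\{\pr{Suspect}\sqsubseteq\pr{Held}\}$. Shipments $a$ and $b$ share
a container, so each becomes suspect when the other is known to be held. The
initial knowledge base $\K_0$ has the ontology
$\mathcal T\cup\{\pr{Suspect}(a)\}$ and the rules
\begin{gather*}
\pr{Suspect}(a)\leftarrow\pr{Held}(b).\qquad
\pr{Suspect}(b)\leftarrow\pr{Held}(a).\\
\pr{Release}(x)\leftarrow\naf\pr{Held}(x).\qquad(x\in\{a,b\})
\end{gather*}
Later, $a$ obtains a certificate that exempts it from being held:
\[
\K_1=\an{\mathcal T\cup\{\pr{Certified}(a)\},\
\{\naf\pr{Held}(a)\leftarrow\pr{Certified}(a).\}}.
\]
The update contains a rule, so \cite{SL10} does not apply. The recursion in
$\K_0$ passes through the TBox, so \cite{SLS11} does not apply either. In
addition, the new rule has to withdraw a conclusion of the ontology.
\end{example}

This paper strengthens both contributions of \cite{SLS11}. For a single
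knowledge base, we prove a splitting theorem that admits axioms connecting
different layers and cycles through default negation between layers. Positive
body literals must not refer to higher layers, and the ontology must satisfy a
condition that we call \emph{directedness} and show to be necessary. We then
define an update semantics for all finite sequences of hybrid knowledge bases
with ground nondisjunctive rules, and prove that it
\begin{itemize}
\item coincides with the MKNF semantics on every single knowledge base,
updatable or not;
\item coincides with the semantics of \cite{Win90}, \cite{ABBL05},
\cite{SL10} and \cite{SLS11} on their respective domains;
\item satisfies a splitting theorem for every splitting sequence in the sense
of \cite{SLS11}, whatever its layers contain, and for some more general
decompositions;
\item gives primacy to new information, is independent of the syntax of the
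ontologies, and is unchanged when a tautological program is appended;
\item yields exactly one model when the ontologies are universal, rule bodies
refer only to lower layers, and no member of the sequence contradicts itself.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:core} presents
the splitting theorem, the update operator and its properties.
Section~\ref{sec:disc} discusses related work and limitations. The proofs are
in the appendices.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite{SLS11}, with the translation into MKNF
formulae unfolded.

\medskip\noindent\textbf{Interpretations and Ontologies.}
The language is first-order and function-free, with countably infinitely many
constants. Equality, if used, is identity. An \emph{interpretation} is a
Herbrand interpretation, viewed as a subset of the set $\At$ of ground atoms.
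The set of all interpretations is $\Int$, and
$\up I=\{J\in\Int\mid I\subseteq J\}$. The models of a theory $T$ form the set
$\smod(T)\subseteq\Int$; entailment and satisfiability refer to these models.
For $M\subseteq\Int$, we write $M\models\phi$ if all members of $M$ satisfy
$\phi$. An \emph{MKNF interpretation} is a nonempty subset of $\Int$.

An \emph{ontology} is a set of first-order sentences. Description Logic axioms
are identified with their translations. An ontology is \emph{universal} if its
axioms are universal closures of quantifier-free formulae.

\medskip\noindent\textbf{Hybrid MKNF Knowledge Bases.}
A \emph{literal} is a ground atom $p$, called positive, or a default literal
$\naf p$. Both are said to be \emph{over} any set containing $p$, and
$\naf\naf p$ stands for $p$. A \emph{rule} $r$ has a head literal $H(r)$ and a
finite set $B(r)$ of body literals. It is a \emph{fact} if $B(r)=\emptyset$. A
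\emph{program} is a possibly infinite set of rules, and a \emph{hybrid
knowledge base} $\K=\an{\On,\Pg}$ consists of an ontology and a program.

For $N,M\subseteq\Int$, put $\an{N,M}\models p$ if $N\models p$, and
$\an{N,M}\models\naf p$ if $M\not\models p$. The pair satisfies a rule if it
satisfies the head or fails to satisfy some body literal. We write
$\an{N,M}\models\K$ if $N\models\On$ and the pair satisfies all rules of
$\Pg$. We abbreviate $\an{M,M}$ to $M$. An MKNF interpretation $M$ is an
\emph{MKNF model} of $\K$ if $M\models\K$ and there is no $N\supsetneq M$ with
$\an{N,M}\models\K$.

A \emph{dynamic hybrid knowledge base} is a finite nonempty sequence
$\an{\K_i}_{i<n}$ of hybrid knowledge bases $\K_i=\an{\On_i,\Pg_i}$. We call
the indices $i$ \emph{stages}.

\medskip\noindent\textbf{Classical Updates.}
With $\sd$ denoting symmetric difference, Winslett's operator is given by
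\[
I\oplus N=\{J\in N\mid\text{no }J'\in N\text{ has }I\sd J'\subsetneq I\sd J\},
\qquad X\oplus N=\bigcup_{I\in X}I\oplus N.
\]
It associates to the left. The \emph{minimal change update model} of
$\an{\On_i}_{i<n}$ is $\smod(\On_0)\oplus\dots\oplus\smod(\On_{n-1})$,
provided this set is nonempty.

\medskip\noindent\textbf{Rule Updates.}
Given programs $\an{\Pg_i}_{i<n}$ and $I\in\Int$, let
$I'=I\cup\{\naf p\mid p\notin I\}$. An occurrence of a rule $r$ in $\Pg_i$ is
\emph{rejected} if some $r'\in\Pg_j$ with $j\ge i$ has $H(r')=\naf H(r)$ and
$B(r')\subseteq I'$. Let $\mathit{Def}$ contain $\naf p$ whenever no rule has
head $p$ and body included in $I'$. Then $I$ is a (refined) \emph{dynamic
stable model} \cite{ABBL05} if $I'$ is the least fixed point of the operator
\begin{equation}\label{eq:rd}
\Gamma(\Lambda)=\mathit{Def}\cup
\{H(r)\mid r\text{ has an unrejected occurrence and }B(r)\subseteq\Lambda\}
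\end{equation}
on sets of literals.

\medskip\noindent\textbf{Hybrid Updates.}
Suppose first that $\Pg_i=\emptyset$ for $i>0$. For an MKNF interpretation
$M$, a set $A\subseteq\At$ and a set $X\subseteq\Int$, put
\begin{equation}\label{eq:static}
\begin{aligned}
\Phi(A)&=\smod(\On_0\cup A)\oplus\smod(\On_1)\oplus\dots\oplus\smod(\On_{n-1}),\\
g_M(X)&=\{H(r)\mid r\in\Pg_0,\ H(r)\in\At,\ \an{X,M}\models B(r)\}.
\end{aligned}
\end{equation}
If all heads are positive, we call $M$ a \emph{static-rule model} when it is
the $\subseteq$-greatest fixed point of $\Phi\circ g_M$. For a finite program
and ABox updates under a fixed TBox, this is the semantics of \cite{SL10}.

A \emph{splitting sequence} \cite{SLS11} is an increasing continuous sequence
$\an{U_\alpha}_{\alpha<\mu}$ of sets of predicates that covers all predicates
and has the following property. Every axiom that mentions a predicate of
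$U_\alpha$, and every rule whose head does, mentions only predicates of
$U_\alpha$. Each atom, axiom and rule belongs to the first \emph{layer}
$\alpha$ such that $U_\alpha$ contains its predicates.

A dynamic hybrid knowledge base is \emph{updatable} if it has a splitting
sequence in which each layer, taken over all stages, either has no axioms, or
has only rules with positive heads and with bodies in lower layers. Its
\emph{layered models} \cite{SLS11} are the sets $\bigcap_\alpha X_\alpha$
obtained as follows. In layer $\alpha$, evaluate the body literals of lower
layers in $\bigcap_{\beta<\alpha}X_\beta$. In the first case, let
$X_\alpha=\up I$ for a dynamic stable model $I$ of the result. In the second,
add the resulting facts to the ontologies and let $X_\alpha$ be the minimal
change update model.

\section{Splitting and Updating Hybrid Knowledge Bases}\label{sec:core}

Superscripts denote layers. Partitions are indexed by the ordinals below some
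$\mu$ and may have empty blocks. We write $S^{\le\alpha}$ for
$\bigcup_{\beta\le\alpha}S^\beta$, and similarly $S^{<\alpha}$.

\subsection{Splitting Theorem}\label{sec:split}

In this subsection and its proofs only, we allow more general rules, in the
style of \cite{MR10}. Literals are $\xi$ and $\naf\xi$, where $\xi$ ranges
over a fixed set $\Sigma$ of first-order sentences, and a head is a finite
disjunction of literals. MKNF models are defined as before, a head being
satisfied if one of its literals is. The rules of Section~\ref{sec:prelim} are
the case of $\Sigma=\At$ and one head literal.

\begin{definition}[Layering]
A \emph{layering} of $\K=\an{\On,\Pg}$ consists of partitions $\an{S^\alpha}$
of $\Sigma$, $\an{\On^\alpha}$ of $\On$ and $\an{\Pg^\alpha}$ of $\Pg$ such
that every rule of $\Pg^\alpha$ has its positive head literals in $S^\alpha$
and its positive body literals in $S^{\le\alpha}$.
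\end{definition}

Nothing is required of default literals or of the vocabulary of axioms. We
constrain only the direction in which the ontology passes on what the rules
can derive.

\begin{definition}[Directedness]
The partitions $\an{S^\alpha}$ and $\an{\On^\alpha}$ are \emph{directed over}
$\Hd\subseteq\Sigma$ if
\[
\On\cup A\models\xi\quad\text{implies}\quad
\On^{\le\alpha}\cup(A\cap S^{\le\alpha})\models\xi
\]
for all $\alpha$, all $\xi\in S^\alpha$ and all $A\subseteq\Hd$ such that
$\On\cup A$ is satisfiable. A layering is \emph{directed} if this holds when
$\Hd$ is the set of positive head literals of $\Pg$.
\end{definition}

A layer has to see the axioms below it, and not just their atomic
consequences, because an axiom may reason by cases over a lower disjunction.

\begin{definition}[Reduct and Solution]
Fix a layering of $\K$ and a sequence $X=\an{X_\alpha}$ of MKNF
interpretations. Let $T^\beta=\{\xi\in S^\beta\mid X_\beta\models\xi\}$. The
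\emph{reduct} $e_\alpha(\K,X)$ has the ontology
$\On^{\le\alpha}\cup T^{<\alpha}$. Its program is obtained from $\Pg^\alpha$
by evaluating each literal over $S^\beta$, $\beta\ne\alpha$, in $X_\beta$:
rules with a false such body literal or a true such head literal are deleted,
and these literals are erased from the remaining rules.

The sequence $X$ is a \emph{solution} if $\bigcap_\alpha X_\alpha\ne\emptyset$
and each $X_\alpha$ is an MKNF model of $e_\alpha(\K,X)$.
\end{definition}

\begin{theorem}[Splitting Theorem for Directed Layerings]\label{thm:split}
Given a directed layering of a hybrid knowledge base $\K$, the map
$X\mapsto\bigcap_\alpha X_\alpha$ is a bijection from the solutions onto the
MKNF models of $\K$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:split}.\end{proof}

If no default literal refers to a higher layer, then $e_\alpha(\K,X)$ depends
only on the $X_\beta$ with $\beta<\alpha$, and solutions can be built from the
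bottom up. The condition on the ontology cannot be weakened.

\begin{theorem}[Necessity of Directedness]\label{thm:nec}
Suppose that partitions of $\Sigma$ and $\On$ are not directed over $\Hd$.
Then there is a set $\Pg$ of facts, with positive heads in $\Hd$, such that a
layering of $\an{\On,\Pg}$ extending these partitions has a solution whose
intersection is not an MKNF model.
\end{theorem}
\begin{proof}See Appendix~\ref{app:split}.\end{proof}

Directedness can often be recognised one axiom at a time. Condition (a) below
is the requirement of \cite{SLS11}. Condition (b) is a form of locality, as
used for ontology modules \cite{CHKS08}.

\begin{proposition}[Sufficient Conditions]\label{prop:local}
Let $\Sigma=\At$. Assign every predicate to a layer, and let $S^\alpha$
consist of the atoms with a predicate of layer $\alpha$. Suppose that each
$\On^\alpha$ either
\begin{enumerate}
\item[(a)] mentions only predicates of layer $\alpha$, or
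\item[(b)] mentions only predicates of layers up to $\alpha$ and is true in
every $I\supseteq S^\alpha$.
\end{enumerate}
Then the partitions are directed over $\At$, and hence over each of its
subsets.
\end{proposition}
\begin{proof}See Appendix~\ref{app:split}.\end{proof}

\begin{example}[Splitting a Connected Ontology]
Consider the axioms $A_{k-1}\sqsubseteq A_k\sqcap\exists R_k.A_k$ for
$1\le k\le m$. A splitting sequence must put all their predicates in one
layer. By Proposition~\ref{prop:local}, we may instead put $A_0$ in layer $0$,
and $A_k$, $R_k$ and the $k$-th axiom in layer $k$. Theorem~\ref{thm:split}
then gives $m+1$ layers for every nondisjunctive program in which no positive
body atom lies in a higher layer than the head.
\end{example}

\subsection{Update Operator}\label{sec:op}

Fix a dynamic hybrid knowledge base $\K=\an{\K_i}_{i<n}$, with rules as in
Section~\ref{sec:prelim}. In \cite{SLS11}, the decomposition into layers is
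the definition of the semantics. We define the semantics without layers and
obtain the decomposition as a theorem.

An applicable rule of $\Pg_i$ either asserts or retracts an atom at stage $i$.
We first describe the effect of a given set of such actions, and then say
which sets are justified.

An \emph{event} is a pair $(L,i)$ of a literal and a stage. For a set $F$ of
events, let $F_i^+=\{p\in\At\mid(p,i)\in F\}$ and
$F_i^-=\{p\in\At\mid(\naf p,i)\in F\}$. For $Z\subseteq\At$, let
$\lnot Z=\{\lnot p\mid p\in Z\}$.

\begin{definition}[Outcome of a Set of Events]\label{def:outcome}
Starting with $W_{-1}=\Int$ and $C_{-1}=\emptyset$, define for $i<n$
\begin{align*}
N_i&=\smod(\On_i\cup F_i^+),\qquad Y_i=W_{i-1}\oplus N_i,\qquad
R_i=\{p\in F_i^-\mid Y_i\models p\},\\
W_i&=\bigcup_{Z\subseteq R_i}Y_i\oplus\bigl(N_i\cap\smod(\lnot Z)\bigr),\\
C_i&=\{p\mid W_i\models p\}\cap
\bigl(F_i^-\cup\{p\in C_{i-1}\mid N_i\not\models p\}\bigr).
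\end{align*}
The \emph{outcome} of $F$ is $W(F)=W_{n-1}$, and its set of \emph{conflicts}
is $C(F)=C_{n-1}$. We call $F$ \emph{realisable} if $W(F)\ne\emptyset$. For
realisable $F$, we write
\[
F\Vdash p\ \text{ if }\ W(F)\models p\text{ and }p\notin C(F),\qquad
F\Vdash\naf p\ \text{ if }\ W(F)\not\models p.
\]
\end{definition}

Each stage first updates by its ontology and its asserted atoms. It then
admits the closest worlds in which retracted atoms are false. This second step
adapts the erasure of Katsuno and Mendelzon \cite{KM91}, and aims to make an
atom unknown rather than false. A failed retraction is recorded as a conflict,
which lasts until the atom ceases to be known or is asserted anew. As in
\cite{ABBL05}, a later update can thus repair contradictory rules.

More events need not yield more knowledge. To exclude circular justifications,
we let a rule rely on a literal only if it holds regardless of the events that
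are still awaiting justification. This is conditional satisfaction
\cite{SPT07,PDB07}, applied to events in place of atoms.

\begin{definition}[Dynamic MKNF Model]\label{def:model}
For sets of events $D\subseteq E$, write $(D,E)\Vdash L$ if $F\Vdash L$ for
every realisable $F$ with $D\subseteq F\subseteq E$. Sets of literals are read
conjunctively. For an MKNF interpretation $M$, let
\[
E(M)=\{(H(r),i)\mid i<n,\ r\in\Pg_i,\ M\models B(r)\}.
\]
Then $M$ is a \emph{dynamic MKNF model} of $\K$ if, for $E=E(M)$,
\begin{enumerate}
\item[(M1)] $W(E)=M$ and $C(E)=\emptyset$;
\item[(M2)] every $D\subsetneq E$ has a \emph{witness}, that is, a rule
$r\in\Pg_i$, for some $i$, with $(H(r),i)\in E\setminus D$ and
$(D,E)\Vdash B(r)$.
\end{enumerate}
\end{definition}

We now turn to splitting. Call an atom $q$ \emph{persistent} in $\K$ if
$W(F)\models q$ implies $W(G)\models q$ for all realisable
$F\subseteq G\subseteq\{(H(r),i)\mid i<n,\ r\in\Pg_i\}$. If $\Pg_i=\emptyset$
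for all $i>0$, and in particular if $n=1$, every atom is persistent
(Lemma~\ref{lem:static}).

\begin{definition}[Separation and Dynamic Splitting]
A \emph{separation} of $\K$ consists of a partition $\an{S^\alpha}$ of $\At$
and a partition $\an{\On_i^\alpha}$ of each $\On_i$ such that the truth in $I$
of each axiom of $\On_i^\alpha$ depends only on $I\cap S^\alpha$. Let
$\Pg_i^\alpha$ consist of the rules of $\Pg_i$ with head over $S^\alpha$. The
separation is a \emph{dynamic splitting} if every body literal in
$\Pg_i^\alpha$ is over $S^{\le\alpha}$ or has the form $\naf q$ with $q$
persistent.

For a sequence $X=\an{X_\alpha}$ of MKNF interpretations, $d_\alpha(\K,X)$ is
obtained from $\an{\an{\On_i^\alpha,\Pg_i^\alpha}}_{i<n}$ by evaluating each
body literal over $S^\beta$, $\beta\ne\alpha$, in $X_\beta$, deleting the
rules with a false one and erasing the true ones. We call $X$ a \emph{dynamic
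solution} if each $X_\alpha$ is a dynamic MKNF model of $d_\alpha(\K,X)$.
\end{definition}

\begin{theorem}[Splitting Theorem for Dynamic Hybrid Knowledge Bases]
\label{thm:dyn}
Given a dynamic splitting of $\K$, the map $X\mapsto\bigcap_\alpha X_\alpha$
is a bijection from the dynamic solutions onto the dynamic MKNF models of
$\K$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:dyn}.\end{proof}

Every splitting sequence gives a dynamic splitting. For $n=1$,
Theorems~\ref{thm:dyn} and~\ref{thm:mknf} therefore contain the splitting
sequence theorem of \cite{SLS11}. For arbitrary $n$, Theorem~\ref{thm:dyn}
extends their result that the choice of splitting sequence is immaterial to
all dynamic splittings.

Persistence cannot be omitted. Take empty ontologies, $\Pg_0=\{p.,\ q.\}$ and
$\Pg_1=\{\naf p\leftarrow\naf q.,\ \naf q\leftarrow\naf p.\}$, with $p$ and
$q$ in two different layers. Then $\an{\Int,\Int}$ solves both reducts, but
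$\Int$ violates (M2).

Theorem~\ref{thm:dyn} also asks more of the ontologies than
Theorem~\ref{thm:split}. The reason lies in Winslett's operator. An update by
$p\supset q$ preserves the knowledge of $p$ if $p\land q$ was known, and
destroys it if $p\land\lnot q$ was known, so information flows against the
implication. In general, if the effect of a universal update on the bottom
layer is to be independent of the top layer, the update must be separable.

\begin{proposition}[Necessity of Separation]\label{prop:sep}
Let $\On$ be a satisfiable universal ontology and $S\subseteq\At$. Suppose
that $\{J\cap S\mid J\in I\oplus\smod(\On)\}$ depends only on $I\cap S$, for
$I\in\Int$. Then $\On$ is equivalent to the union of a ground theory over $S$
and a ground theory over $\At\setminus S$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:dyn}.\end{proof}

\subsection{Properties and Use}\label{sec:props}

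We first compare Definition~\ref{def:model} with the existing semantics. All
results of this subsection are proved in Appendix~\ref{app:props}.

\begin{theorem}[Generalisation of MKNF Models]\label{thm:mknf}
For every hybrid knowledge base $\K_0$, the dynamic MKNF models of $\an{\K_0}$
are the MKNF models of $\K_0$.
\end{theorem}

\begin{theorem}[Generalisation of Classical and Rule Updates]\label{thm:pure}
Let $\K$ be a dynamic hybrid knowledge base.
\begin{enumerate}
\item[(a)] If every $\Pg_i$ consists of positive facts, then $M$ is a dynamic
MKNF model of $\K$ if and only if it is the minimal change update model of
$\an{\On_i\cup\Pg_i}_{i<n}$.
\item[(b)] If every $\On_i$ is empty, then the dynamic MKNF models of $\K$ are
the sets $\up I$, where $I$ is a dynamic stable model of $\an{\Pg_i}_{i<n}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Generalisation of Hybrid Updates]\label{thm:hybrid}
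Let $\K$ be a dynamic hybrid knowledge base.
\begin{enumerate}
\item[(a)] If $\K$ is updatable, then its dynamic MKNF models are its layered
models.
\item[(b)] If $\Pg_0$ has only positive heads and $\Pg_i=\emptyset$ for $i>0$,
then the dynamic MKNF models of $\K$ are its static-rule models.
\end{enumerate}
\end{theorem}

The next two theorems hold for every dynamic hybrid knowledge base $\K$.

\begin{theorem}[Primacy, Support and Syntax Independence]\label{thm:basic}
Let $M$ be a dynamic MKNF model of $\K$.
\begin{enumerate}
\item[(a)] $M\models\K_{n-1}$.
\item[(b)] If $M\models p$ and the predicate of $p$ occurs in no ontology,
then some rule with head $p$ has its body true in $M$.
\item[(c)] $M$ remains a dynamic MKNF model when the ontologies are replaced
by equivalent ones.
\end{enumerate}
\end{theorem}

\begin{theorem}[Immunity to an Appended Tautological Update]\label{thm:taut}
Let $\mathcal Q$ be a program with $H(r)\in B(r)$ for all $r\in\mathcal Q$.
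Appending $\an{\emptyset,\mathcal Q}$ to $\K$ does not change its dynamic MKNF
models.
\end{theorem}

No semantics extending \cite{SL10} is immune to tautologies at all stages. For
$\On_0=\{p\land s\supset q\}$, $\Pg_0=\{s.\}$ and $\On_1=\On_0\cup\{p\}$, the
static-rule model does not entail $s$, but it does once $p\leftarrow p$ is
added to $\Pg_0$.

The last result shows that conflicts between stages are resolved even when a
rule contradicts an axiom.

\begin{theorem}[Resolution of Conflicts]\label{thm:exist}
Suppose that
\begin{enumerate}
\item[(i)] all ontologies of $\K$ are universal;
\item[(ii)] $\K$ has a separation in which every body literal in
$\Pg_i^\alpha$ is over $S^{<\alpha}$;
\item[(iii)] no stage contradicts itself: for every MKNF interpretation $M$
and every $i$, the theory $\On_i\cup E(M)_i^+$ is satisfiable and entails no
atom of $E(M)_i^-$.
\end{enumerate}
Then $\K$ has exactly one dynamic MKNF model.
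\end{theorem}

In particular, this applies whenever each $\K_i$ has an MKNF model and
consists of a universal ontology with positive and negative facts.

\begin{example}[Updating the Shipments]
We return to Example~\ref{ex:cargo}. After $\mathcal T$ is replaced by its
ground instances, outcomes can be computed for each shipment separately
(Lemma~\ref{lem:product}). Write $00$, $01$ and $11$ for the values of
$(\pr{Suspect}(x),\pr{Held}(x))$ that $\mathcal T$ permits.

In the only model of $\an{\K_0}$, both shipments are held. Every model of
$\an{\K_0,\K_1}$ entails $\pr{Certified}(a)$, so the event
$(\naf\pr{Held}(a),1)$ occurs. It changes the possible states of $a$ from
$\{11\}$ to $\{11,00\}$. The assertion $\pr{Suspect}(a)$ is thus withdrawn
together with its consequence. The suspicion of $b$ loses its support, and
both shipments are released. Condition (M2) holds because the body of the
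retracting rule is true in every outcome, and the two release events are
justified once the retraction is.

Now append $\K_2=\an{\mathcal T\cup\{\pr{Suspect}(b)\},\emptyset}$. Shipment
$b$ is held, which produces the event $(\pr{Suspect}(a),0)$. The newer
exemption overrides it, so $a$ is still released. Finally, append
$\K_3=\an{\mathcal T\cup\{\lnot\pr{Certified}(a)\},\emptyset}$. The exemption
no longer applies, and both shipments are held. Each of these sequences has
exactly one dynamic MKNF model, and none is updatable.
\end{example}

\section{Discussion}\label{sec:disc}

For logic programs, cycles through negation between components are permitted
by the module theorem \cite{OJ08} and by symmetric splitting \cite{FLLP09}.
Theorem~\ref{thm:split} carries that idea over to hybrid knowledge bases.
Besides \cite{SLS11,SLS15}, the closest work is that of Kinahan, Killen, Wan
and You \cite{KKWY24}. They define a dependency graph by means of ontology
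entailment and derive loop formulae for finite ground programs. Directedness
is akin to the absence of upward edges in their graph. It additionally
distributes the axioms among the layers, and it applies to infinite programs
whose literals are arbitrary sentences.

The update semantics also draws on earlier ideas. Rule heads indexed by stages
occur in the program transformation of \cite{ALPPP00}. Refined dynamic stable
models were characterised by well-supportedness in \cite{BABH05}, and Shen
\cite{Shen11} used satisfaction over intervals to remove circular
justifications from description logic programs. The new step is to take the
intervals over events and to evaluate each set of events by a sequence of
updates and erasures. Rejection of rules is then not part of the definition,
but follows from the order of the events.

Several questions remain. Unlike \cite{SLS15}, we fix the two component
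semantics, and so inherit the known weaknesses of Winslett's operator on TBox
updates \cite{SL10}. We do not treat updates of disjunctive rules, and we have
not determined the complexity of reasoning. Outside Theorem~\ref{thm:exist},
models may fail to exist, as they already may for the semantics being
generalised. Finally, we do not claim that ours is the only semantics with the
properties proved here.

\begin{thebibliography}{99}\small
\bibitem{ABBL05} J.~J. Alferes, F.~Banti, A.~Brogi and J.~A. Leite. The
refined extension principle for semantics of dynamic logic programming.
\emph{Studia Logica} 79(1), 2005.
\bibitem{ALPPP00} J.~J. Alferes, J.~A. Leite, L.~M. Pereira, H.~Przymusinska
and T.~C. Przymusinski. Dynamic updates of non-monotonic knowledge bases.
\emph{Journal of Logic Programming} 45, 2000.
\bibitem{BABH05} F.~Banti, J.~J. Alferes, A.~Brogi and P.~Hitzler. The well
supported semantics for multidimensional dynamic logic programs. In
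\emph{Proc.\ LPNMR}, 2005.
\bibitem{CHKS08} B.~Cuenca Grau, I.~Horrocks, Y.~Kazakov and U.~Sattler.
Modular reuse of ontologies: Theory and practice. \emph{Journal of Artificial
Intelligence Research} 31, 2008.
\bibitem{FLLP09} P.~Ferraris, J.~Lee, V.~Lifschitz and R.~Palla. Symmetric
splitting in the general theory of stable models. In \emph{Proc.\ IJCAI},
2009.
\bibitem{KM91} H.~Katsuno and A.~O. Mendelzon. On the difference between
updating a knowledge base and revising it. In \emph{Proc.\ KR}, 1991.
\bibitem{KKWY24} R.~Kinahan, S.~Killen, K.~Wan and J.-H. You. On the
foundations of conflict-driven solving for hybrid MKNF knowledge bases.
\emph{Theory and Practice of Logic Programming}, 2024. arXiv:2408.09626.
\bibitem{Lif91} V.~Lifschitz. Nonmonotonic databases and epistemic queries. In
\emph{Proc.\ IJCAI}, 1991.
\bibitem{LT94} V.~Lifschitz and H.~Turner. Splitting a logic program. In
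\emph{Proc.\ ICLP}, 1994.
\bibitem{MR10} B.~Motik and R.~Rosati. Reconciling description logics and
rules. \emph{Journal of the ACM} 57(5), 2010.
\bibitem{OJ08} E.~Oikarinen and T.~Janhunen. Achieving compositionality of the
stable model semantics for smodels programs. \emph{Theory and Practice of
Logic Programming} 8, 2008.
\bibitem{PDB07} N.~Pelov, M.~Denecker and M.~Bruynooghe. Well-founded and
stable semantics of logic programs with aggregates. \emph{Theory and Practice
of Logic Programming} 7(3), 2007.
\bibitem{Shen11} Y.-D. Shen. Well-supported semantics for description logic
programs. In \emph{Proc.\ IJCAI}, 2011.
\bibitem{SL10} M.~Slota and J.~Leite. Towards closed world reasoning in
dynamic open worlds. \emph{Theory and Practice of Logic Programming} 10(4--6),
2010. Extended version: arXiv:1004.4342.
\bibitem{SL17} M.~Slota and J.~Leite. Exception-based knowledge updates.
arXiv:1706.00585, 2017.
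\bibitem{SLS11} M.~Slota, J.~Leite and T.~Swift. Splitting and updating hybrid
knowledge bases. \emph{Theory and Practice of Logic Programming} 11(4--5),
2011. Extended version: arXiv:1105.0288.
\bibitem{SLS15} M.~Slota, J.~Leite and T.~Swift. On updates of hybrid
knowledge bases composed of ontologies and rules. \emph{Artificial
Intelligence} 229, 2015.
\bibitem{SPT07} T.~C. Son, E.~Pontelli and P.~H. Tu. Answer sets for logic
programs with arbitrary abstract constraint atoms. \emph{Journal of Artificial
Intelligence Research} 29, 2007.
\bibitem{Win90} M.~Winslett. \emph{Updating Logical Databases}. Cambridge
University Press, 1990.
\end{thebibliography}

\appendix

\section{Proofs of Auxiliary Propositions}\label{app:aux}

\subsection{The Minimal Change Operator}

A set $X\subseteq\Int$ is \emph{$S$-saturated} if membership of $I$ in $X$
depends only on $I\cap S$. Its \emph{trace} is $\{I\cap S\mid I\in X\}$. Let
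$\an{S^\alpha}$ partition $\At$ and let each $X_\alpha$ be
$S^\alpha$-saturated. If we identify $I$ with $\an{I\cap S^\alpha}$, then
$\bigcap_\alpha X_\alpha$ is the Cartesian product of the traces. It is
therefore nonempty exactly when all $X_\alpha$ are. In that case it determines
each $X_\alpha$, and it agrees with $X_\alpha$ on the literals over
$S^\alpha$. We use these facts freely.

Part (d) of the next lemma is proved for partitions of predicates in the
extended version of \cite{SLS11}.

\begin{lemma}\label{lem:win}
\begin{enumerate}
\item[(a)] $X\oplus N$ is included in $N$ and is monotone in $X$. If
$X\subseteq N$, then $X\oplus N=X$. Also, $\Int\oplus N=N$.
\item[(b)] For disjoint $A,Z\subseteq\At$, we have
$I\oplus\smod(A\cup\lnot Z)=\{(I\cup A)\setminus Z\}$.
\item[(c)] If $\On$ is universal, $J\in\smod(\On)$ and $I\in\Int$, then some
$J'\in I\oplus\smod(\On)$ has $I\sd J'\subseteq I\sd J$.
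\item[(d)] If $\an{S^\alpha}$ partitions $\At$ and $X_\alpha,N_\alpha$ are
$S^\alpha$-saturated, then so is $X_\alpha\oplus N_\alpha$, and
$(\bigcap_\alpha X_\alpha)\oplus(\bigcap_\alpha N_\alpha)
=\bigcap_\alpha(X_\alpha\oplus N_\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from the definition, since $I\oplus N=\{I\}$ for
$I\in N$.

(c) Let $d$ be the intersection of a nonempty chain in
$\{I\sd J'\mid J'\in\smod(\On)\}$. A ground instance of an axiom contains
finitely many atoms, and on these $d$ agrees with some member of the chain.
Hence $I\sd d$ satisfies every ground instance, so $d$ belongs to the family.
Zorn's lemma gives a minimal member below $I\sd J$.

(d) An element $J$ of the product $\bigcap_\alpha N_\alpha$ is closest to $I$
exactly when each coordinate of $J$ is closest, within the trace of
$N_\alpha$, to the corresponding coordinate of $I$. Indeed, a strictly closer
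element is strictly closer in some coordinate, and improving a single
coordinate gives a strictly closer element of the product. The coordinates of
$I\in\bigcap_\alpha X_\alpha$ can be chosen independently. So the left-hand
side is the product of the updates of the traces. Applying this with $\Int$ in
all coordinates but $\alpha$ shows that $X_\alpha\oplus N_\alpha$ is the
$S^\alpha$-saturated set whose trace is the $\alpha$-th of these updates.
\end{proof}

\subsection{Outcomes}

By Lemma~\ref{lem:win}(a), the term for $Z=\emptyset$ in the definition of
$W_i$ equals $Y_i$. Thus
\begin{equation}\label{eq:run}
Y_i\subseteq W_i\subseteq N_i,\qquad W_0=N_0,\qquad
W_i=Y_i\ \text{ if }R_i=\emptyset\text{ or }Y_i=\emptyset.
\end{equation}
In particular, all $N_i$, $Y_i$ and $W_i$ are nonempty when $F$ is realisable.
Note also that, under (M1), $E\Vdash L$ is equivalent to $M\models L$, so
$(D,E)\Vdash L$ implies $M\models L$.

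After stage $i$, call an atom $p$ \emph{unknown} if $W_i\not\models p$,
\emph{conflicting} if $p\in C_i$, and \emph{accepted} otherwise. We refer to
this as the \emph{status} of $p$. Initially all atoms are unknown. For
realisable $F$, the relations $F\Vdash p$ and $F\Vdash\naf p$ say that $p$ is
finally accepted and finally unknown, respectively.

\begin{lemma}\label{lem:step}
Suppose that $\On_i=\emptyset$ and $W_{i-1}\ne\emptyset$. Then
$W_i\ne\emptyset$. After stage $i$, the atoms in $F_i^+\setminus F_i^-$ are
accepted, those in $F_i^-\setminus F_i^+$ are unknown, those in
$F_i^+\cap F_i^-$ are conflicting, and all others keep their status. If
$W_{i-1}=\up T$, then $W_i=\up((T\setminus F_i^-)\cup F_i^+)$.
\end{lemma}
\begin{proof}
Sets $Z$ that meet $F_i^+$ contribute nothing to $W_i$. By
Lemma~\ref{lem:win}(b),
\[
Y_i=\{I\cup F_i^+\mid I\in W_{i-1}\},\qquad
W_i=\{J\setminus Z\mid J\in Y_i,\ Z\subseteq R_i\setminus F_i^+\}.
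\]
So $W_i$ is nonempty, entails $F_i^+$, entails no atom of
$F_i^-\setminus F_i^+$, and entails any other atom exactly when $W_{i-1}$
does. Since $N_i\models p$ is equivalent to $p\in F_i^+$, the statuses follow.

If $W_{i-1}=\up T$, then $Y_i=\up(T\cup F_i^+)$ and
$R_i\setminus F_i^+=(T\cap F_i^-)\setminus F_i^+$. Every member of $W_i$ thus
includes $(T\setminus F_i^-)\cup F_i^+$. Conversely, any $J'$ including this
set is obtained with $Z=(R_i\setminus F_i^+)\setminus J'$ and $J=J'\cup Z$.
\end{proof}

Given a separation, let $F^\alpha$ be the set of events in $F$ whose literal
is over $S^\alpha$. A superscript $\alpha$ on $W$, $C$, $\Vdash$ and the other
objects of Definition~\ref{def:outcome} means that they are computed for such
events, with the ontologies $\an{\On_i^\alpha}_{i<n}$.

\begin{lemma}\label{lem:product}
Fix a separation, and let $L$ be a literal over $S^\alpha$.
\begin{enumerate}
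\item[(a)] Each $W^\beta(F^\beta)$ is $S^\beta$-saturated, and
$W(F)=\bigcap_\beta W^\beta(F^\beta)$.
\item[(b)] If $F$ is realisable, then $C(F)\cap S^\alpha=C^\alpha(F^\alpha)$,
and $F\Vdash L$ if and only if $F^\alpha\Vdash^\alpha L$.
\item[(c)] If $E$ is realisable and $D\subseteq E$, then $(D,E)\Vdash L$ if
and only if $(D^\alpha,E^\alpha)\Vdash^\alpha L$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use induction on the stage. The sets $N_i^\beta$ are
$S^\beta$-saturated and have intersection $N_i$. By Lemma~\ref{lem:win}(d) and
the induction hypothesis, $Y_i=\bigcap_\beta Y_i^\beta$, and the sets
$Y_i^\beta$ and $W_i^\beta$ are $S^\beta$-saturated. If $Y_i$ is empty, then
so is some $Y_i^\beta$, and $W_i=W_i^\beta=\emptyset$. Otherwise
$R_i\cap S^\beta=R_i^\beta$ for all $\beta$, and Lemma~\ref{lem:win}(d) gives
\[
W_i=\bigcup_{Z\subseteq R_i}\bigcap_\beta\Bigl(Y_i^\beta\oplus
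\bigl(N_i^\beta\cap\smod(\lnot(Z\cap S^\beta))\bigr)\Bigr)
=\bigcap_\beta W_i^\beta .
\]
The last equality holds because the sets $Z\cap S^\beta$ can be chosen
independently.

(b) As $W_i$ and $N_i$ are nonempty, they entail the same atoms of $S^\alpha$
as $W_i^\alpha$ and $N_i^\alpha$, respectively. Induction on $i$ gives
$C_i\cap S^\alpha=C_i^\alpha$, and both claims follow.

(c) By (a), the map $F\mapsto F^\alpha$ sends realisable sets between $D$ and
$E$ to sets $G$ between $D^\alpha$ and $E^\alpha$ with
$W^\alpha(G)\ne\emptyset$. It is onto, since for each such $G$ the set
$G\cup(E\setminus E^\alpha)$ is realisable, again by (a). Now apply (b).
\end{proof}

\section{Proof of Splitting Theorem for Directed Layerings}\label{app:split}

We use the following observation. Suppose that $M\subseteq N$, that $M$
satisfies a rule, and that every positive head literal of the rule that is
true in $M$ is true in $N$. Then $\an{N,M}$ satisfies the rule, because a body
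true in $\an{N,M}$ is true in $M$.

\begin{lemma}\label{lem:normal}
Let $M$ be an MKNF model of $\an{\On,\Pg}$, and let $\Hd\subseteq\Sigma$
contain the positive head literals of $\Pg$. Then
$M=\smod(\On\cup\{\xi\in\Hd\mid M\models\xi\})$.
\end{lemma}
\begin{proof}
The right-hand side $N$ includes $M$. By the observation, $\an{N,M}$ satisfies
$\an{\On,\Pg}$, so $N=M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $\Hd$ be the set of positive head literals of $\Pg$. For $A\subseteq\Hd$
such that $\On\cup A$ is satisfiable, put $A^\alpha=A\cap S^\alpha$ and
\begin{equation}\label{eq:gen}
M=\smod(\On\cup A),\qquad X_\alpha=\smod(\On^{\le\alpha}\cup A^{\le\alpha}).
\end{equation}
Then $M=\bigcap_\alpha X_\alpha$ and, by directedness,
\begin{equation}\label{eq:agree}
M\models\xi\iff X_\alpha\models\xi\qquad(\xi\in S^\alpha).
\end{equation}
Call such a set $A$ \emph{closed} if $A=\{\xi\in\Hd\mid M\models\xi\}$. For
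closed $A$, the set $M$ determines $A$ and hence $X$.

By Lemma~\ref{lem:normal}, every MKNF model arises from a closed set. So does
every solution $X$. To see this, put $A^\alpha=\Hd\cap T^\alpha$. The same
lemma gives $X_\alpha=\smod(\On^{\le\alpha}\cup T^{<\alpha}\cup A^\alpha)$.
The set $T^{<\alpha}$ includes $A^{<\alpha}$. If the $X_\beta$ with
$\beta<\alpha$ have the form \eqref{eq:gen}, then $T^{<\alpha}$ is also
entailed by $\On^{\le\alpha}\cup A^{<\alpha}$. By induction, all $X_\alpha$
have the form \eqref{eq:gen}. Their intersection is nonempty, and $A$ is
closed by \eqref{eq:agree}.

It remains to fix a closed $A$ and to show that $M$ is an MKNF model exactly
when $X$ is a solution. Each $X_\alpha$ satisfies the ontology of its reduct.
So by \eqref{eq:agree}, $M\models\K$ holds exactly when
$X_\alpha\models e_\alpha(\K,X)$ for all $\alpha$. Assume that this is the
case. We show that $M$ fails to be maximal exactly when some $X_\alpha$ does.

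\emph{From $M$ to a layer.} Let $N\supsetneq M$ and $\an{N,M}\models\K$. Since
$N\models\On$, there is a least $\alpha$ with $N\not\models A^\alpha$. Then
$N\subseteq X_\beta$ for $\beta<\alpha$, so $N\models T^{<\alpha}$. The set
$X'=X_\alpha\cup N$ properly includes $X_\alpha$ and satisfies the ontology of
$e_\alpha(\K,X)$.

For $\xi\in S^\alpha$, if $N\models\xi$ then $M\models\xi$, and so
$X_\alpha\models\xi$. Hence $\an{X',X_\alpha}$ and $\an{N,M}$ agree on all
literals over $S^\alpha$. Consider a rule of $\Pg^\alpha$ that survives in the
reduct. Its erased body literals are true in $\an{N,M}$, since the positive
ones belong to $T^{<\alpha}$. Its erased head literals are default literals
that are false in $\an{N,M}$. As $\an{N,M}$ satisfies the rule,
$\an{X',X_\alpha}$ satisfies its reduct. Thus
$\an{X',X_\alpha}\models e_\alpha(\K,X)$.

\emph{From a layer to $M$.} Let $X'\supsetneq X_\alpha$ and
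$\an{X',X_\alpha}\models e_\alpha(\K,X)$. Put
\[
A'=(A\setminus A^\alpha)\cup\{\xi\in A^\alpha\mid X'\models\xi\},\qquad
N=\smod(\On\cup A')\supseteq M.
\]
We have $X'\models\On^{\le\alpha}\cup(A'\cap S^{\le\alpha})$, so directedness,
applied to $A'$, gives
\begin{equation}\label{eq:down}
N\models\xi\ \Longrightarrow\ X'\models\xi\qquad(\xi\in S^\alpha).
\end{equation}
As $X'\not\subseteq X_\alpha$, some member of $A^\alpha$ fails in $X'$, and
hence in $N$. So $N\supsetneq M$.

By the observation and the closedness of $A$, the pair $\an{N,M}$ satisfies
all rules outside $\Pg^\alpha$. Let $r\in\Pg^\alpha$ have its body true in
$\an{N,M}$, and hence in $M$. If $r$ is deleted in the reduct, this is because
of a true default literal in its head, so $\an{N,M}$ satisfies $r$. Otherwise
its reduced body is true in $\an{X',X_\alpha}$, by \eqref{eq:agree} and
\eqref{eq:down}. Some head literal over $S^\alpha$ is then true in
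$\an{X',X_\alpha}$. If it is a default literal, it is true in $\an{N,M}$ by
\eqref{eq:agree}. If it is a positive literal $\xi$, then $X'\models\xi$ and
$M\models\xi$, so $\xi\in A'$ and $N\models\xi$. Thus $\an{N,M}\models\K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Let $A\subseteq\Hd$ and $\xi\in S^\alpha$ violate directedness. Let
$\Pg^\beta$ contain the members of $A\cap S^\beta$ as facts, and add the fact
$\naf\xi$ to $\Pg^\alpha$. Define $M$ and $X$ by \eqref{eq:gen}. Each
$X_\beta$ is nonempty, and is the set of all models of the ontology and the
positive facts of $e_\beta(\K,X)$. Moreover, $X_\alpha\not\models\xi$ and
$M\ne\emptyset$. So $X$ is a solution. But $M\models\xi$, so $M$ violates the
fact $\naf\xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $J$ be a model of $\On\cup A$, and suppose that $\On\cup A\models\xi$ with
$\xi\in S^\alpha$. Take any model $I$ of
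$\On^{\le\alpha}\cup(A\cap S^{\le\alpha})$. Change $I$ on each $S^\beta$ with
$\beta>\alpha$: copy $J$ if $\On^\beta$ satisfies (a), and otherwise make all
atoms of $S^\beta$ true. The result is a model of $\On\cup A$, so it contains
$\xi$. It agrees with $I$ on $S^\alpha$, so $\xi\in I$.
\end{proof}

\section{Proof of Splitting Theorem for Dynamic Hybrid Knowledge Bases}
\label{app:dyn}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
By (M1) and Lemma~\ref{lem:product}(a), every dynamic MKNF model is the
intersection of a unique sequence of nonempty $S^\alpha$-saturated sets, and
every dynamic solution is such a sequence. So fix such a sequence $X$, and let
$M=\bigcap_\alpha X_\alpha\ne\emptyset$ and $E=E(M)$. We must show that $M$ is
a dynamic MKNF model exactly when $X$ is a dynamic solution.

Since $M$ agrees with each $X_\beta$ on the literals over $S^\beta$, the
events that $X_\alpha$ produces in $d_\alpha(\K,X)$ are exactly $E^\alpha$. By
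Lemma~\ref{lem:product}(a,b), (M1) holds for $M$ exactly when it holds for
every $X_\alpha$ in its reduct. Assume that it does. We compare the conditions
(M2).

Suppose that $M$ satisfies (M2), and let $G\subsetneq E^\alpha$. Take a
witness $r$ for $D=G\cup(E\setminus E^\alpha)$. Its event lies in
$E^\alpha\setminus G$. Its body is true in $M$, so $r$ survives in
$d_\alpha(\K,X)$. By Lemma~\ref{lem:product}(c), its reduct is a witness for
$G$.

Conversely, suppose that every $X_\alpha$ satisfies (M2), and let
$D\subsetneq E$. Let $\alpha$ be least with $D^\alpha\ne E^\alpha$. Take a
rule $r\in\Pg_i^\alpha$ whose reduct is a witness for $D^\alpha$. We claim
that $(D,E)\Vdash L$ for each $L\in B(r)$. Let $L$ be over $S^\beta$.
\begin{itemize}
\item If $\beta=\alpha$, this follows from Lemma~\ref{lem:product}(c).
\item If $\beta<\alpha$, then $X_\beta\models L$, because $r$ survives. Since
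$D^\beta=E^\beta$, (M1) gives $(D^\beta,E^\beta)\Vdash^\beta L$, and
Lemma~\ref{lem:product}(c) applies again.
\item If $\beta>\alpha$, then $L=\naf q$ with $q$ persistent. As $r$ survives,
$W(E)=M\not\models q$. Hence $W(F)\not\models q$ for every realisable
$F\subseteq E$.
\end{itemize}
So $r$ is a witness for $D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Let $N=\smod(\On)$, and write $[J_1,J_2]=(J_1\cap S)\cup(J_2\setminus S)$. We
first show that $N$ is closed under this operation. Let $J_1,J_2\in N$ and
$I=[J_1,J_2]$. By Lemma~\ref{lem:win}(c), some $J\in I\oplus N$ has
$I\sd J\subseteq I\sd J_2\subseteq S$. Since $I\cap S=J_1\cap S$ and
$J_1\oplus N=\{J_1\}$, the hypothesis gives $J\cap S=I\cap S$. Hence
$I=J\in N$.

Fix $J_0\in N$. By closure, $I\in N$ if and only if $[I,J_0]\in N$ and
$[J_0,I]\in N$. The first condition is expressed by the ground instances of
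$\On$, with the atoms outside $S$ replaced by their truth values in $J_0$. The
second is expressed symmetrically.
\end{proof}

\section{Proofs of Properties of Hybrid Update Operator}\label{app:props}

\begin{lemma}\label{lem:static}
Let $\Pg_i=\emptyset$ for $i>0$. Then every atom is persistent. Suppose in
addition that $n=1$ or that all heads are positive. Let $M$ be an MKNF
interpretation, and let $A^*$ be the least fixed point of $g_M\circ\Phi$, with
$g_M$ and $\Phi$ as in \eqref{eq:static}. Then $M$ is a dynamic MKNF model if
and only if $M=\Phi(A^*)$ and $M$ satisfies all rules with default heads.
\end{lemma}
\begin{proof}
Write $g=g_M$. Both $g$ and $\Phi$ reverse inclusions, so $A^*$ exists. For a
set $F$ of events of stage $0$, \eqref{eq:run} gives $W(F)=\Phi(F_0^+)$. This
proves persistence. Under the additional assumption, we also have
$C(F)=\{p\in F_0^-\mid W(F)\models p\}$.

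Let $E=E(M)$, so that $E_0^+=g(M)$. Condition (M1) says that $M=\Phi(g(M))$
and that $M$ satisfies the rules with default heads. Both sides of the claimed
equivalence imply this, so assume it. Then $g(M)$ is a fixed point of
$g\circ\Phi$. Hence $A^*\subseteq g(M)$, with equality exactly when
$M=\Phi(A^*)$.

Every $F\subseteq E$ has $W(F)\supseteq M$, so it is realisable and has no
conflicts. Therefore
\[
(D,E)\Vdash L\iff\an{\Phi(D_0^+),M}\models L.
\]
If $A^*\ne g(M)$, remove from $E$ the events $(p,0)$ with
$p\in g(M)\setminus A^*$. The resulting set has no witness, since
$g(\Phi(A^*))=A^*$.

Now let $A^*=g(M)$ and $D\subsetneq E$. If $D_0^+\ne A^*$, then
$g(\Phi(D_0^+))$ is included in $A^*$ but, by leastness, not in $D_0^+$. This
provides a witness. If $D_0^+=A^*$, then $\Phi(D_0^+)=M$, and any rule
producing an event of $E\setminus D$ is a witness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mknf}]
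We use Lemma~\ref{lem:static}, with $\Phi(A)=\smod(\On_0\cup A)$ and $g=g_M$.
Both MKNF models and sets satisfying the condition of that lemma satisfy
$\K_0$. So assume that $M\models\K_0$, and let $N^*=\Phi(A^*)$.

Suppose that $\an{N,M}\models\K_0$, and let $A$ be the set of atoms entailed
by $N$. Then $N\subseteq\Phi(A)$, so $g(\Phi(A))\subseteq g(N)\subseteq A$.
Hence $A^*\subseteq A$ and $N\subseteq N^*$. In particular, $M\subseteq N^*$.

The pair $\an{N^*,M}$ itself satisfies $\K_0$. For rules with positive heads,
this holds because $g(N^*)=A^*$. For the others, it holds because a body true
in $\an{N^*,M}$ is true in $M$. So $M$ is an MKNF model exactly when $M=N^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
(a) The set $E(M)$ consists of the events of all facts, whatever $M$ is, and
(M2) is trivial. There are no retractions and hence no conflicts. By
\eqref{eq:run}, the outcome is
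$\smod(\On_0\cup\Pg_0)\oplus\dots\oplus\smod(\On_{n-1}\cup\Pg_{n-1})$.

(b) By Lemma~\ref{lem:step}, all sets of events are realisable and all
outcomes have the form $\up I$. So fix $M=\up I$ and $E=E(M)$. By the same
lemma, $F\Vdash L$ holds exactly when
\begin{itemize}
\item $F$ contains some $(L,i)$ and no $(\naf L,j)$ with $j\ge i$, or
\item $L$ is a default literal and $F$ contains no event $(\naf L,j)$.
\end{itemize}
This condition is preserved by adding events for $L$ and by removing events
for $\naf L$. To decide whether $(D,E)\Vdash L$, it thus suffices to test $D$
together with all events of $E$ for $\naf L$. Writing
$\est(D)=\{L\mid(D,E)\Vdash L\}$, we obtain
\[
\est(D)=\mathit{Def}\cup\{L\mid\text{for some }i,\ (L,i)\in D
\text{ and }E\text{ has no }(\naf L,j)\text{ with }j\ge i\}.
\]
Let $\ev(\Lambda)=\{(H(r),i)\mid r\in\Pg_i,\ B(r)\subseteq\Lambda\}$. Both
maps are monotone, and $\ev(I')=E$. Comparison with \eqref{eq:rd} shows that
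$\Gamma(\Lambda)=\est(\ev(\Lambda))$ for all $\Lambda\subseteq I'$.

Condition (M1) says that $\est(E)=I'$, that is, $\Gamma(I')=I'$. This also
holds for every dynamic stable model, so assume it. Let
$\Lambda^*\subseteq I'$ be the least fixed point of $\Gamma$. Condition (M2)
says that $E$ is the only $D\subseteq E$ with $\ev(\est(D))\subseteq D$.

If (M2) holds, apply it to $D=\ev(\Lambda^*)$, which has $\est(D)=\Lambda^*$.
We get $D=E$, and so $\Lambda^*=I'$. Conversely, let $\Lambda^*=I'$ and
$\ev(\est(D))\subseteq D\subseteq E$. Then $\Gamma(\est(D))\subseteq\est(D)$,
so $I'\subseteq\est(D)$. It follows that $E=\ev(I')\subseteq D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
(a) Take a splitting sequence that shows $\K$ to be updatable. Its layers form
a dynamic splitting in which no body refers to a higher layer. We show by
induction that the definitions of a dynamic solution and of a layered model
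permit the same choices of $X_\alpha$.

The sets $X_\beta$ already chosen are nonempty and $S^\beta$-saturated. So a
literal over $S^\beta$, $\beta<\alpha$, has the same value in $X_\beta$ as in
$\bigcap_{\gamma<\alpha}X_\gamma$, and the two reducts of layer $\alpha$
coincide. This reduct has no axioms, or has only positive facts as rules, and
Theorem~\ref{thm:pure} completes the step. (Limit layers are empty and give
$\Int$ under both definitions.) The claim now follows from
Theorem~\ref{thm:dyn}.

(b) In the notation of Lemma~\ref{lem:static}, $\Phi(A^*)$ is a fixed point of
$\Phi\circ g_M$. If $X$ is any fixed point of this map, then $g_M(X)$ is a
fixed point of $g_M\circ\Phi$. Hence $A^*\subseteq g_M(X)$ and
$X\subseteq\Phi(A^*)$. So $\Phi(A^*)$ is the greatest fixed point, and the
lemma gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Let $E=E(M)$.

(a) By \eqref{eq:run}, $M$ satisfies $\On_{n-1}\cup E_{n-1}^+$. It entails no
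atom of $E_{n-1}^-$, because $C(E)=\emptyset$.

(b) Use the separation with $S^0=\{p\}$, $S^1=\At\setminus\{p\}$ and all
axioms in layer $1$. By Lemma~\ref{lem:product}(b), $E^0\Vdash^0p$. By
Lemma~\ref{lem:step}, $E$ contains an event $(p,i)$.

(c) Definitions~\ref{def:outcome} and~\ref{def:model} refer to $\On_i$ only
through its models.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:taut}]
Let $\K'$ be the extended sequence, and mark the notions that refer to it with
a prime. We write a set of events of $\K'$ as $F+G$, where $F$ contains the
events of stages below $n$ and $G$ is the set of literals of the events of
stage $n$.

By Lemma~\ref{lem:step} and \eqref{eq:run}, $F+G$ is realisable exactly when
$F$ is. If it is, and $G$ contains no complementary literals, then
\begin{equation}\label{eq:last}
F+G\Vdash'L\iff L\in G,\ \text{or }F\Vdash L\text{ and }\naf L\notin G.
\end{equation}
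If moreover $F\Vdash G$, then $Y_n=W(F)$, $R_n=\emptyset$, and no status
changes. Hence
\begin{equation}\label{eq:same}
F\Vdash G\ \Longrightarrow\ W'(F+G)=W(F)\ \text{ and }\ C'(F+G)=C(F).
\end{equation}
Fix an MKNF interpretation $M$. Its events in $\K'$ are $E+G$, where $E=E(M)$.
All literals of $G$ are true in $M$, because $H(r)\in B(r)$ for
$r\in\mathcal Q$. In particular, $G$ contains no complementary literals.

Suppose that $M$ is a dynamic MKNF model of $\K$. By \eqref{eq:same}, (M1)
holds in $\K'$. Let $D+G_0\subsetneq E+G$. If $(D,E)\Vdash L$, then
$M\models L$, so $\naf L\notin G$, and \eqref{eq:last} gives
$(D+G_0,E+G)\Vdash'L$. If $D\ne E$, a witness for $D$ is therefore a witness
for $D+G_0$. If $D=E$, then $(D,E)\Vdash L$ for all $L$ true in $M$, so any
rule of $\mathcal Q$ producing a missing event is a witness.

Conversely, suppose that $M$ is a dynamic MKNF model of $\K'$. Then $E$ is
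realisable. For $D\subseteq E$, put $G_D=\{L\in G\mid(D,E)\Vdash L\}$. We
claim that
\begin{equation}\label{eq:back}
(D+G_D,E+G)\Vdash'L\ \Longrightarrow\ (D,E)\Vdash L.
\end{equation}
Indeed, for realisable $F$ between $D$ and $E$, we have $F+G_D\Vdash'L$. By
\eqref{eq:last}, $L\in G_D$ or $F\Vdash L$, and the former implies the latter.

No rule $r\in\mathcal Q$ is a witness for $D+G_D$ at stage $n$, since
\eqref{eq:back} and $H(r)\in B(r)$ would put $H(r)$ in $G_D$. For $D=E$ there
is no witness at an earlier stage either, so $G_E=G$. Thus $E\Vdash G$, and
\eqref{eq:same} gives (M1) in $\K$. For $D\subsetneq E$, a witness for $D+G_D$
belongs to a stage below $n$, and by \eqref{eq:back} it is a witness for $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
By Theorem~\ref{thm:dyn}, it suffices to show that there is exactly one
dynamic solution. We construct it by recursion on $\alpha$. Suppose that
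nonempty $S^\beta$-saturated sets $X_\beta$ have been determined for all
$\beta<\alpha$. Let $M$ be their intersection, with $M=\Int$ for $\alpha=0$.
Then $M\ne\emptyset$.

By (ii), the reduct of layer $\alpha$ depends only on these sets. Its rules
are facts, whose events form the set $F=E(M)^\alpha$. Condition (M2) is
trivial for facts. So $W^\alpha(F)$ is the only candidate for $X_\alpha$, and
we must show that it is nonempty and that $C^\alpha(F)=\emptyset$.

By (iii), $N_i^\alpha$ is nonempty, and so is
$N_i^\alpha\cap\smod(\{\lnot p\})$ for each $p\in F_i^-$. These are the model
sets of universal ontologies. By Lemma~\ref{lem:win}(c) and induction on $i$,
all $Y_i^\alpha$ and $W_i^\alpha$ are nonempty.

Let $p\in F_i^-$. If $p\notin R_i^\alpha$, then a member of
$Y_i^\alpha\subseteq W_i^\alpha$ omits $p$. If $p\in R_i^\alpha$, then the
term of $W_i^\alpha$ for $Z=\{p\}$ is nonempty, by Lemma~\ref{lem:win}(c). In
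both cases $W_i^\alpha\not\models p$. By induction on $i$, every $C_i^\alpha$
is empty.
\end{proof}

\end{document}
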